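# Latent Groups that Change with the Quantile Level: Minimax Theory for Functional-Coefficient Panel Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study functional-coefficient quantile regression for $N$ subjects and $T$ periods, with fixed effects and latent groups that depend on the quantile level. Existing theory treats one level at a time and requires gaps between groups that a single subject's data can detect. Whenever the grouping changes, this requirement fails at some levels. We remove it by following each subject along the quantile axis. If the groups are large, and those that part eventually move visibly apart, a polynomial-time estimator attains the oracle rate $\{\log T/(NT)\}^{2/5}$ uniformly over subjects and levels, including levels at which groups merge, split or exchange members. It recovers the partition exactly wherever the gaps exceed a multiple of that rate. This threshold is optimal, and is smaller by the factor $N^{2/5}$ than the gap that every method needs when the model is imposed at one level only. The oracle rate holds for $N$ up to $T^{3/2}$, apart from logarithms, and no estimator attains it beyond that range. We also obtain feasible normal inference at every level under temporal and cross-sectional dependence.

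## 1 Introduction

Quantile regression with fixed effects (Koenker, 2004) shows how covariates act on different parts of an outcome distribution. Its large-panel theory was developed by Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020). For a common finite-dimensional slope, Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) have recently derived the incidental parameter bias, and Chiang, Galvao and Wei (2026) allow common shocks.

When slopes differ across subjects, latent groups offer a compromise between pooling everything and pooling nothing. For mean regression, see Bonhomme and Manresa (2015), Su, Shi and Phillips (2016) and Vogt and Linton (2017). For quantile regression, see Zhang, Wang and Zhu (2019) and Yu, Gu and Volgushev (2022). Quantile models add a possibility that mean models lack: subjects may behave alike at one level and differently at another. Zhang, Wang, Lian and Li (2022) allow this in a nonparametric model. Yang, Chen, Li and Li (2023), henceforth YCLL, do so for functional coefficients and cross-sectionally dependent data. In UK house prices they find two groups at the lower quartile, two somewhat different groups at the median, and five at the upper quartile.

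The available theory cannot describe such a structure as a whole. YCLL require gaps between groups of larger order than $(\log T/T)^{2/5}$, and Zhang et al. (2022) likewise require gaps above the error of an individual fit. Coefficients are continuous in the level, so the partition can change only where some gap shrinks to zero. A separation condition imposed at all levels therefore excludes the phenomenon that motivates the model.

There is also a restriction on the width of the panel. At the rate-optimal bandwidth, the limit theorems of both papers need $N=o(T^{4/11})$. The relaxation conjectured in Remark 4.4 of YCLL would permit $N$ up to about $T^{2/3}$. Their application has $N=335$ and $T=80$.

This paper addresses both difficulties. A subject can pass from one group to another only at a level where the groups meet. The group curves can be estimated from many subjects, so near-meetings can be detected at the pooled precision. A subject's label can thus be read where the groups are far apart and carried to levels where its own data are uninformative. For a bounded number of large groups and weak dependence, we prove the following.

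1. All $N$ coefficient surfaces are estimated uniformly at the oracle rate $\{\log T/(NT)\}^{2/5}$, provided $N\le(T/\log T)^{3/2}$ (Theorem 4.1).
2. The partition is recovered simultaneously at all levels where the gaps exceed a multiple of this rate (Theorem 4.2).
3. Confidence intervals are valid at every level, including the meeting levels, without cross-sectional independence (Theorem 4.3).
4. The rate, the threshold and the exponent $3/2$ are optimal. With assumptions at one level only, gaps of order $(\log T/T)^{2/5}$ are necessary (Theorem 4.4).

The general estimation and recovery results also allow many groups, approximate groups and strong cross-sectional dependence.

To our knowledge, these are the first guarantees that hold uniformly over levels when the partition changes. Appendix C.1 of YCLL and Zhang et al. (2019) combine levels but assume one partition for all of them. Lumsdaine, Okui and Wang (2023) let membership change at a break date, with separated groups on either side.

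Several of our tools are classical. We use one-step correction (Bickel, 1975), difference quotients of fitted quantiles (Hendricks and Koenker, 1992), regression on recentred influence functions (Firpo, Fortin and Lemieux, 2009) and dynamic programming (Viterbi, 1967). Our geometric condition is modelled on expansiveness and shadowing in dynamical systems (Bowen, 1975). The lower bounds use Gaussian mixtures (Ingster and Suslina, 2003) and moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999).

Section 2 sets out the model, Section 3 the estimator and Section 4 the theory. Section 5 concludes. All proofs are in Appendices A and B.

## 2 Model structure

We observe responses $Y_{it}$, regressors $X_{it}\in\mathbb R^d$ and an index $Z_t\in[0,1]$, for $i\le N$ and $t\le T$. We condition on all the $X_{it}$ and $Z_t$ and treat them as fixed. For every level in an interval $\mathcal T=[\underline\tau,\bar\tau]\subset(0,1)$, the $\tau$-quantile of $Y_{it}$ is
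$$
Q_{it}(\tau)=\alpha_i(\tau)+X_{it}^\top\beta_i(\tau,Z_t).\tag{2.1}
$$
This is the model of YCLL. No group structure is placed on the fixed effects $\alpha_i(\cdot)$.

Write $\beta_i(\tau)$ for the function $\beta_i(\tau,\cdot)$, let $\|g\|_\infty=\sup_z\|g(z)\|$, and put
$$
\Delta_{ik}(\tau)=\|\beta_i(\tau)-\beta_k(\tau)\|_\infty .
$$
The partition $\mathcal G_\tau$ places $i$ and $k$ together when $\Delta_{ik}(\tau)=0$. The separation $\zeta(\tau)$ is the smallest positive $\Delta_{ik}(\tau)$, with $\zeta(\tau)=\infty$ if there is one group. It is at least as large as the integrated separation used by YCLL. If $\mathcal G_\tau$ is not constant, some continuous function $\Delta_{ik}$ takes both zero and positive values, so $\inf_\tau\zeta(\tau)=0$.

Set
$$
\epsilon=\frac{\log T}{T},\qquad a=\epsilon^{2/5}.
$$
The number $a$ is the uniform accuracy of a fit to one subject. Choose a radius $A$, somewhat larger than $a$, and a window length $\eta\in(0,1]$. Both may depend on $T$. Let $\mathcal W_\tau=\mathcal T\cap[\tau-\eta,\tau+\eta]$.

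An *$x$-chain* on $\mathcal W_\tau$ is a right-continuous step function $k:\mathcal W_\tau\to\{1,\dots,N\}$ such that $\Delta_{k(v-),k(v)}(v)\le x$ at each of its finitely many jumps $v$. A chain follows one subject at a time and may switch when two subjects are within $x$. It *shadows* subject $i$ if $\Delta_{i,k(v)}(v)\le A$ for all $v\in\mathcal W_\tau$.

In place of separation we use two conditions, indexed by a size $n\ge1$ and a tolerance $B\in[0,a]$. The constant $\kappa\ge1$ is fixed.

**(G1)** For every $i$ and $\tau$ there is a subject $k$ with $\Delta_{ik}(\tau)\le B$ such that at least $n$ subjects $k'$ satisfy $\sup_{\mathcal W_\tau}\Delta_{kk'}\le a$.

**(G2)** For every $i$, $\tau$ and $x\ge B$, each $x$-chain on $\mathcal W_\tau$ that shadows $i$ satisfies $\Delta_{i,k(\tau)}(\tau)\le\kappa x$.

Condition (G1) supplies subjects to pool. Condition (G2) limits faint loops, in which two groups part and rejoin without ever being $A$ apart. The tolerance $B$ measures the height of such loops, and Theorem 4.4 shows that it is an unavoidable part of the estimation error. In regular cases $B=0$.

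**Proposition 2.1.** *Let $\underline\tau=\tau_0<\dots<\tau_M=\bar\tau$ and $I_m=(\tau_{m-1},\tau_m)$. Suppose that each window meets at most $p$ of these intervals and that, for every $m$:*

*(i) the partition is constant on $I_m$, with at most $R$ groups, each of size at least $n_0$;*

*(ii) some $\tau_m^*\in I_m$, within $\eta$ of both endpoints, has $\zeta(\tau_m^*)>A$;*

*(iii) $\Delta_{ik}(v)\ge c_0\Delta_{ik}(\tau)$ for all $i,k$, all $\tau\in\bar I_m$ and all $v$ between $\tau$ and $\tau_m^*$, where $c_0\in(0,1]$.*

*Then (G1) and (G2) hold with $B=0$, $n=\lceil n_0R^{1-p}\rceil$ and $\kappa=R/c_0$.*

Two examples show the scope of the proposition.

First, suppose that the group curves do not depend on $T$ and that each gap on $I_m$ is comparable to $(\tau-\tau_{m-1})^{\nu}(\tau_m-\tau)^{\nu'}$ for some $\nu,\nu'\ge0$. This covers curves that are analytic in $\tau$ on each $\bar I_m$. Conditions (ii) and (iii) then hold for large $T$ with $\tau_m^*$ the midpoint, $\eta=1$ and $A=a\log T$. Any number of subjects, even a single one, may change group at a meeting level.

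Second, take $d=1$, divide $\mathcal T$ into $M$ intervals of length $\eta$, and let
$$
\beta_i(\tau,z)=\pm c\,\eta^2\sin^2\{\pi(\tau-\underline\tau)/\eta\},
$$
with balanced signs chosen afresh on each interval. If $2c\eta^2>A$, the proposition gives $n\ge N/8$. Once $M\ge\log_2N$, all $N$ coefficient surfaces can be distinct, so clustering whole surfaces would give only singletons.

## 3 Estimation methodology

Let $D\in\{1,\dots,N\}$ measure cross-sectional dependence, as specified in Assumption 3 below. Weak dependence corresponds to $D=1$. For a pool of $m$ subjects define
$$
b_0(m)=\Big\{\frac{(D\wedge m)\log T}{mT}\Big\}^{2/5},\qquad b(m)=b_0(m)\vee\epsilon .\tag{3.1}
$$

We work on the grid $u_l=\underline\tau+l(\bar\tau-\underline\tau)/T$, $l=0,\dots,T$. At any other level we use the nearest grid point.

Cut the periods into consecutive blocks of length $q=\lceil\log^2T\rceil$. Discard every second block and assign the others in rotation to seven folds $J_0,\dots,J_6$.

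A bandwidth $h\le1$ is always rounded down to a power of $1/2$. It divides $[0,1]$ into *bins* $I=[z_I,z_I+h)$, the last one closed. For $Z_t\in I$ put
$$
V_{it}=\big(1,\ X_{it}^\top,\ X_{it}^\top(Z_t-z_I)/h\big)^\top .
$$
A coefficient vector $(\theta_0,\theta_1,\theta_2)$ for $V_{it}$ defines the *slope curve* $\theta_1+\theta_2(z-z_I)/h$ on $I$.

### 3.1 Preliminary estimation and neighbour sets

Take $h=a^{1/2}$. For each subject, grid level and bin, run the quantile regression of $Y_{it}$ on $V_{it}$ in fold $J_0$. The slope curves form the preliminary estimate $\hat\beta_i(u)$, and the intercept in the first bin is $\hat\alpha_i(u)$.

Let $\hat\Delta_{ik}(u)$ be the uniform distance between the preliminary slope estimates, and define
$$
S_k(u)=\{k':\hat\Delta_{kk'}(v)\le A/2\ \text{ for all grid levels }v\in\mathcal W_u\}.\tag{3.2}
$$
The distances $\hat\Delta_{ik}(u)$ and the sets $S_k(u)$ are not updated afterwards.

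### 3.2 Pooling and tracking across quantile levels

We improve $(\hat\alpha_i,\hat\beta_i)$ in three rounds. Round $j$ uses $J'=J_{2j-1}$ and $J''=J_{2j}$. From the current estimates compute
$$
\hat Q_{it}(u)=\hat\alpha_i(u)+X_{it}^\top\hat\beta_i(u,Z_t),\qquad
\hat s_{it}(u)=\frac{\hat Q_{it}(u')-\hat Q_{it}(u)}{u'-u},
$$
where $u'$ is a prespecified grid level with $\epsilon^{1/4}\le|u'-u|\le2\epsilon^{1/4}$. We drop the argument $u$ when it is clear.

**Step 1: pseudo-responses.** For $t\in J''$ set
$$
\tilde Q_{it}=\hat Q_{it}+\frac1{|J'|}\sum_{t'\in J'}\hat s_{it'}\{u-1(Y_{it'}\le\hat Q_{it'})\},\qquad
Y_{it}^*=\tilde Q_{it}+\hat s_{it}\{u-1(Y_{it}\le\tilde Q_{it})\}.
$$

**Step 2: pooling.** Given $h$, regress $Y_{it}^*$ on $V_{it}$ by least squares, separately for each subject and bin. Write the slope curve as $\sum_{t\in J''}w_{it}(z)Y_{it}^*$. For a set $S$ of subjects let
$$
\hat\gamma(u,z;S,h)=\frac1{|S|}\sum_{i\in S}\sum_{t\in J''}w_{it}(z)Y_{it}^* .\tag{3.3}
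$$
Denote by $\hat\gamma_k(u)$ the curve obtained with $S=S_k(u)$ and $h=b(|S|)^{1/2}$.

**Step 3: tracking.** A *route* for subject $i$ is a sequence of subjects $(k_0,\dots,k_T)$ with $\hat\Delta_{ik_l}(u_l)\le A/2$ for every $l$. Its cost is
$$
\max_l\, b(|S_{k_l}(u_l)|)\ \vee\ \max_{l\ge1}\|\hat\gamma_{k_l}(u_l)-\hat\gamma_{k_{l-1}}(u_{l-1})\|_\infty .\tag{3.4}
$$
A cheap route uses large pools and makes small jumps. Choose a route of least cost and update
$$
\hat\beta_i(u_l)=\hat\gamma_{k_l}(u_l),\qquad
\hat\alpha_i(u_l)=\frac1{|J''|}\sum_{t\in J''}\{Y^*_{it}-X_{it}^\top\hat\beta_i(u_l,Z_t)\}.
$$

The output of the third round is our estimator. Given the distances, dynamic programming minimises (3.4) in $O(N^2T)$ operations per subject. The procedure uses $A$, $\eta$ and $D$. It does not use $n$, $B$, the number of groups or the meeting levels.

### 3.3 Group recovery and post-grouping inference

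Given a threshold $\omega$, join $i$ and $k$ when $\|\hat\beta_i(\tau)-\hat\beta_k(\tau)\|_\infty\le\omega$. The connected components form the estimated partition $\hat{\mathcal G}_\tau$.

For inference on $\lambda^\top\beta_i(\tau,z)$, where $\lambda$ is a unit vector, let $S$ be either $S_i(\tau)$ or the estimated group containing $i$. With the third-round pseudo-responses and $h=b(|S|)^{1/2}/\log T$, put
$$
\tilde\gamma=\lambda^\top\hat\gamma(\tau,z;S,h),\qquad
\hat\sigma^2=\sum_{\mathcal B}\Big\{\frac1{|S|}\sum_{k\in S}\sum_{t\in\mathcal B}\lambda^\top w_{kt}(z)(Y_{kt}^*-\tilde Q_{kt})\Big\}^2 ,\tag{3.5}
$$
where $\mathcal B$ runs over the blocks of $J_6$. As in Driscoll and Kraay (1998), we sum over subjects before squaring.

## 4 Main asymptotic theory

### 4.1 Technical assumptions

Throughout, $L$ is a fixed constant and $T\to\infty$.

**Assumption 1.** (i) $T^{1/L}\le N\le T^L$.

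(ii) Within distance $1/L$ of $Q_{it}(\mathcal T)$, the distribution function $F_{it}$ of $Y_{it}$ has an $L$-Lipschitz density with values in $[1/L,L]$.

(iii) Each $\beta_i$ is twice continuously differentiable in $z$, with $\|\partial_z^2\beta_i\|\le L$, and $\|\beta_i(\tau)-\beta_i(\tau')\|_\infty\le L|\tau-\tau'|$.

**Assumption 2.** We have $\|X_{it}\|\le L$. For every bin $I$ of width $h\ge T^{-2/3}$, every subject $i$ and every fold $J$,
$$
\#\{t\le T:Z_t\in I\}\le LTh,\qquad
\lambda_{\min}\Big(\sum_{t\in J,\,Z_t\in I}V_{it}V_{it}^\top\Big)\ge Th/L .
$$

**Assumption 3.** (i) The sequence $(Y_{1t},\dots,Y_{Nt})$, $t\le T$, is absolutely regular, with coefficient at most $LN\exp(-m/L)$ at lag $m$.

(ii) For all sets $S$ of subjects and $J$ of periods with $|J|\ge T^{1/4}$, all measurable functions with $|g_{it}|\le1$, and all $x\in[1,\log^2T]$,
$$
\mathsf P\Big(\Big|\sum_{i\in S,\,t\in J}\{g_{it}(Y_{it})-\mathsf Eg_{it}(Y_{it})\}\Big|>L\sqrt{x|J||S|(D\wedge|S|)}\Big)\le2\exp(-x).
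$$

**Assumption 4.** Conditions (G1) and (G2) hold, and $A\ge4(C_0+1)a$, where $C_0$ is the constant in Lemma A.1.

The last assumption is needed only for asymptotic normality.

**Assumption 5.** For all constants $c_{it}$ and all $y_{it}$ with $\underline\tau/2\le F_{it}(y_{it})\le(1+\bar\tau)/2$, the sum $\Gamma=\sum_{i,t}c_{it}\{1(Y_{it}\le y_{it})-F_{it}(y_{it})\}$ satisfies
$$
\mathsf E\Gamma^2\ge L^{-1}\sum c_{it}^2,\qquad \mathsf E\Gamma^4\le L\Big(\sum c_{it}^2\Big)^2 .
$$

**Remark 4.1.** Assumption 2 is the sample analogue of the design conditions in YCLL. Assumption 3(ii) holds when the subjects form independent clusters of size at most $D$, each uniformly geometrically mixing over time. To see this, apply the Laplace transform bound of Merlevède, Peligrad and Rio (2009) to the cluster sums. The choice $D=N$ permits arbitrary cross-sectional dependence.

By the Gaussian Hölder inequality of Chen, Dafnis and Paouris (2015), Assumption 3(ii) also holds with $D=1$ for a Gaussian copula whose correlation matrix has bounded eigenvalues. Assumption 5 holds if these eigenvalues are also bounded away from zero.

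Our conditions are not nested with those of YCLL. We need no stationarity. On the other hand, we impose (2.1) on an interval of levels, use absolute regularity, and take the regressors to be bounded and strictly exogenous.

### 4.2 Asymptotic properties

The main result is uniform over subjects, levels and the index.

**Theorem 4.1.** *Under Assumptions 1–4 there is a constant $C_1$, depending only on $L,\kappa,d$ and $\mathcal T$, such that with probability $1-O(T^{-1})$,*
$$
\max_i\sup_{\tau\in\mathcal T}\|\hat\beta_i(\tau)-\beta_i(\tau)\|_\infty\le C_1\{b(n)+B\}\tag{4.1}
$$
*and*
$$
\max_i\sup_{\tau\in\mathcal T}|\hat\alpha_i(\tau)-\alpha_i(\tau)|\le C_1\{b(n)+B+\epsilon^{1/2}\}.
$$

**Theorem 4.2.** *Under Assumptions 1–4, let $\omega\ge2C_1\{b(n)+B\}$. Then*
$$
\mathsf P\big(\hat{\mathcal G}_\tau=\mathcal G_\tau\ \text{for every }\tau\in\mathcal T\text{ with }\zeta(\tau)>2\omega\big)=1-O(T^{-1}).
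$$

Together with Proposition 2.1, these theorems give the leading case.

**Corollary 4.1.** *Let Assumptions 1–3 hold with $D=1$, and let $A\ge4(C_0+1)a$. Suppose that the conditions of Proposition 2.1 hold with fixed $R,p,c_0$ and $n_0\asymp N$, and that $N\le(T/\log T)^{3/2}$. Then the error in (4.1) is $O_P[\{\log T/(NT)\}^{2/5}]$. With $\omega$ a sufficiently large multiple of this rate, the number of groups and their membership are recovered simultaneously at all levels with $\zeta(\tau)>2\omega$, with probability tending to one.*

**Theorem 4.3.** *Let Assumptions 1–5 hold with $D=1$, $B=0$, $n\ge N/L$ and $N\le T^{3/2}/\log^4T$. For any nonrandom sequence $(i,\tau,z)$, take $S=S_i(\tau)$ in (3.5). Then*
$$
\frac{\tilde\gamma-\lambda^\top\beta_i(\tau,z)}{\hat\sigma}\ \xrightarrow{d}\ \mathsf N(0,1),
$$
*and $\hat\sigma\asymp(|S|Th)^{-1/2}\asymp b(|S|)$ with probability tending to one. If $\zeta(\tau)>2\omega$, with $\omega$ as in Theorem 4.2, the same holds when $S$ is the estimated group of $i$.*

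**Remark 4.2.** The first statement needs no separation at the level $\tau$. The interval has the pooled length when $|S_i(\tau)|\asymp N$. For a subject with few neighbours it is longer and remains valid.

The range of $N$ exceeds the one conjectured by YCLL for their estimator. Their post-grouping fit estimates each fixed effect from the $Th$ observations in a window, inside a nonlinear criterion. Step 1 uses a number of observations proportional to $T$, and Step 2 is linear. After three rounds the nonlinear remainder is $O(\log T/T)$, apart from terms of smaller order than the pooled rate.

We now turn to lower bounds. Fix $N$ as in Assumption 1(i), any design satisfying Assumption 2, and $A=o(\eta)$. Let $\mathcal P(n,B)$ be the class of models (2.1) that satisfy Assumptions 1 and 3, (G1) and (G2).

**Theorem 4.4.** *Let $L$ exceed a constant depending on $\mathcal T$, let $n\le N/3$ and $B\le a$, and fix an interior level $\tau^\circ$. There is $c>0$ with the following properties.*

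*(i) Every estimator $\check\beta$ satisfies*
$$
\sup_{\mathcal P(n,B)}\mathsf P\Big(\max_i\sup_\tau\|\check\beta_i(\tau)-\beta_i(\tau)\|_\infty\ge c\Big\{b_0(n)+B+\frac1{T\log T}\Big\}\Big)\ge\frac12-o(1).
$$

*(ii) Suppose $b_0(n)\ge1/(T\log T)$. Every estimator of $\mathcal G_{\tau^\circ}$ errs with probability at least $1/2-o(1)$ under some model in $\mathcal P(n,0)$ with $\zeta(\tau^\circ)\ge c\,b_0(n)$.*

*(iii) Without (G2), the conclusion of (ii) holds with $\zeta(\tau^\circ)\ge ca$. This is so even for independent Gaussian observations and two groups with known curves, each of size at least $\lfloor N/3\rfloor$.*

**Remark 4.3.** Whenever $b_0(n)+B\ge\epsilon$, Theorems 4.1 and 4.4 identify the minimax rate, including its logarithm, as
$$
\Big\{\frac{(D\wedge n)\log T}{nT}\Big\}^{2/5}+B .
$$
Otherwise the rate lies between $1/(T\log T)$ and $\log T/T$. The proof shows that the term $b_0(n)$ remains when all partitions are known, so it is the oracle rate. For $n\asymp N$ and $D=1$, it is unattainable once $N/(T^{3/2}\log^{7/2}T)\to\infty$.

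Part (iii) shows that assumptions at a single level cannot give Theorem 4.2. Changing the distance does not remove this obstruction. The same proof with constant curves shows that gaps of order $\epsilon^{1/2}$ are needed in every $L^p$ distance, however large the polynomial order of $N$.

## 5 Conclusion

A partition that varies with the quantile level cannot be uniformly separated. We have shown that it can nevertheless be learned at the precision of the pooled sample, by tracking subjects between the levels where groups meet. The minimax error is governed by the size of the pools, the height of faint loops, and an incidental parameter term of order about $1/T$.

Two matters remain open. The bounds on the incidental parameter term differ by a factor $\log^2T$. Sample splitting also costs a constant factor in variance, which we have not tried to remove, and we have not examined finite-sample performance.

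## References

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer.

Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280, 643–689.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026). Panel quantile regression with common shocks. arXiv:2602.19201.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Driscoll, J. C. and A. C. Kraay (1998). Consistent covariance matrix estimation with spatially dependent panel data. *Review of Economics and Statistics* 80, 549–560.

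Firpo, S., N. M. Fortin and T. Lemieux (2009). Unconditional quantile regressions. *Econometrica* 77, 953–973.

Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics* 218, 178–215.

Hendricks, W. and R. Koenker (1992). Hierarchical spline models for conditional quantiles and the demand for electricity. *Journal of the American Statistical Association* 87, 58–68.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics* 170, 76–91.

Koenker, R. (2004). Quantile regression for longitudinal data. *Journal of Multivariate Analysis* 91, 74–89.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

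Lumsdaine, R. L., R. Okui and W. Wang (2023). Estimation of panel group structure models with structural breaks in group memberships and coefficients. *Journal of Econometrics* 233, 45–65.

Merlevède, F., M. Peligrad and E. Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, 273–292.

Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

Viterbi, A. J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory* 13, 260–269.

Vogt, M. and O. Linton (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society B* 79, 5–27.

Yang, X., J. Chen, D. Li and R. Li (2023). Functional-coefficient quantile regression for panel data with latent group structure. arXiv:2303.13218.

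Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22, 94–116.

Yu, L., J. Gu and S. Volgushev (2022). Group structure estimation for panel data: a general approach. arXiv:2201.01793.

Zhang, X., D. Wang, H. Lian and G. Li (2022). Nonparametric quantile regression for homogeneity pursuit in panel data models. arXiv:2105.01278.

Zhang, Y., H. J. Wang and Z. Zhu (2019). Quantile-regression-based clustering for panel data. *Journal of Econometrics* 213, 54–67.

## Appendix A: Proofs of the main theorems

Constants in $\lesssim$ and $O(\cdot)$ depend only on $L,\kappa,d$ and $\mathcal T$, and $T$ is large. "With high probability" means with probability $1-O(T^{-1})$. Write $\bar\beta_S=|S|^{-1}\sum_{i\in S}\beta_i$.

We first make the blocks independent, as in Yu (1994). Apply the definition of absolute regularity to one block at a time. The joint law of the retained blocks is then within total variation distance $TLN\exp(-q/L)$ of the product of their laws. This is smaller than every power of $1/T$. We therefore prove Theorems 4.1–4.3 under the product law, where Assumption 3(ii) holds up to that additive error.

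Let $J$ be a subset of a fold with $|J|\ge T^{1/4}$. Suppose that $J$, $S$ and uniformly bounded functions $g_{it}$ are determined by earlier folds. Conditioning on those folds and taking $x$ to be a large multiple of $\log T$ gives
$$
\Big|\sum_{i\in S,\,t\in J}\Big\{g_{it}(Y_{it})-\int g_{it}\,dF_{it}\Big\}\Big|\lesssim\sqrt{|J||S|(D\wedge|S|)\log T}\tag{A.1}
$$
with high probability, simultaneously for any polynomial number of such choices. By Assumption 2, the periods of a fold that fall in any bin we use satisfy the size requirement.

The following three lemmas are proved in Appendix B.

**Lemma A.1.** *Under Assumptions 1–3, with high probability the preliminary estimates of $\alpha_i(u)$ and $\beta_i(u)$ have uniform error $O(a)$. Moreover, $|\hat\Delta_{ik}(u)-\Delta_{ik}(u)|\le C_0a$ for all $i,k$ and grid levels $u$, where $C_0$ depends only on $L,d$ and $\mathcal T$.*

For a given round and grid level $u$, let $s_{it}=Q_{it}'(u)$ and define
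$$
\chi_{it}=1-\frac{\hat s_{it}}{s_{it}},\qquad
\xi_i=\frac1{|J'|}\sum_{t\in J'}\hat s_{it}\{F_{it}(\hat Q_{it})-1(Y_{it}\le\hat Q_{it})\},
$$
$$
\upsilon_{it}=\hat s_{it}\{F_{it}(\tilde Q_{it})-1(Y_{it}\le\tilde Q_{it})\},\qquad
\Psi(r)=\epsilon^{-1/4}r^2+\epsilon^{1/4}r+\epsilon .
$$

**Lemma A.2.** *Let Assumptions 1–3 hold. Suppose that, with high probability, the input of a round satisfies*
$$
\max_{i,u}\|\hat\beta_i(u)-\beta_i(u)\|_\infty\lesssim r,\qquad
\max_{i,u}|\hat\alpha_i(u)-\alpha_i(u)|\lesssim r+\epsilon^{1/2}\tag{A.2}
$$
*for a nonrandom $r\lesssim a$. Then, with high probability and uniformly, $\chi_{it}=o(1)$, $|\xi_i|\lesssim\epsilon^{1/2}$ and*
$$
\tilde Q_{it}=Q_{it}+\xi_i+O(r+\epsilon^{3/4}),\qquad
Y_{it}^*=Q_{it}+\upsilon_{it}+\chi_{it}\xi_i+O(\Psi(r)).\tag{A.3}
$$
*For any polynomial number of pairs $(S,h)$ determined by $J_0$, with $h\ge T^{-2/3}$, we also have, with high probability and uniformly in $u$ and $z$,*
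$$
\hat\gamma(u,z;S,h)-\bar\beta_S(u,z)=\frac1{|S|}\sum_{i\in S}\sum_{t\in J''}w_{it}(z)\upsilon_{it}+O\big(h^2+b_0(|S|)^{5/4}+\Psi(r)\big),\tag{A.4}
$$
*and the first term on the right is $O(b_0(|S|)^{5/4}h^{-1/2})$.*

**Lemma A.3.** *Let Assumptions 1 and 4 and the conclusion of Lemma A.1 hold. Then $\Delta_{kk'}(u)\le\kappa B$ for every $k'\in S_k(u)$. If, in addition, for some $\psi\ge0$,*
$$
\|\hat\gamma_k(u)-\bar\beta_{S_k(u)}(u)\|_\infty\lesssim b(|S_k(u)|)+\psi\quad\text{for all }k,u,\tag{A.5}
$$
*then the slope estimates produced by Step 3 have uniform error $O(b(n)+B+\psi)$.*

**Proof of Theorem 4.1.** Put $y=b(n)+B$, so that $\epsilon\le y\le2a$. Suppose that a round starts with (A.2).

With $h\asymp b(|S|)^{1/2}$, Lemma A.2 gives (A.5) with $\psi=\Psi(r)$. By Lemma A.3, the new slope error is $O(y+\Psi(r))$. By (A.1), the average of $\upsilon_{it}$ over $J''$ is $O(\epsilon^{1/2})$ for every subject. Hence (A.3) shows that the new intercept error is $O(y+\Psi(r)+\epsilon^{1/2})$. The output of the round therefore satisfies (A.2) with $r$ replaced by $y+\Psi(r)$.

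Lemma A.1 lets us start with $r=a$. Since $y\le2\epsilon^{2/5}$,
$$
\Psi(y+r)\lesssim\epsilon^{3/20}y+\Psi(r).
$$
Direct calculation gives
$$
\Psi(a)\asymp\epsilon^{11/20},\qquad\Psi(\epsilon^{11/20})\asymp\epsilon^{4/5},\qquad\Psi(\epsilon^{4/5})\asymp\epsilon .
$$
The three rounds thus produce, in turn,
$$
r_1=y+\epsilon^{11/20},\qquad r_2=y+\epsilon^{4/5},\qquad r_3=y .
$$

Finally, $\beta_i$ and $Q_{it}$ are Lipschitz in $\tau$, and hence so is $\alpha_i$. Passing from the grid to $\mathcal T$ adds $O(1/T)=O(y)$. ∎

**Proof of Theorem 4.2.** On the event (4.1), every estimated distance is within $\omega$ of the true one. It is at most $\omega$ within a group. It exceeds $\omega$ between groups when $\zeta(\tau)>2\omega$. ∎

**Proof of Theorem 4.3.** Let $u$ be the grid level nearest to $\tau$. For the second choice of $S$, Theorem 4.2 lets us replace $S$ by the true group, which is nonrandom. For the first choice, Lemma A.3 gives $\bar\beta_S(u)=\beta_i(u)$ with high probability. In both cases $S$ is determined by $J_0$ and $\bar\beta_S(u)=\beta_i(\tau)+O(1/T)$.

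Write $b=b(|S|)$. The bound on $N$ implies $\epsilon\le b_0(N)/\log T$. Consequently $b=b_0(|S|)$, $\epsilon=o(b)$ and $(|S|Th)^{-1/2}\asymp b$. Since $b(n)\lesssim b$, we also have $\Psi(r_2)\lesssim\epsilon^{3/20}b(n)+\epsilon=o(b)$. Thus (A.4) gives
$$
\tilde\gamma-\lambda^\top\beta_i(\tau,z)=\sum_{\mathcal B}\Gamma_{\mathcal B}+o_P(b),\qquad
\Gamma_{\mathcal B}=\frac1{|S|}\sum_{k\in S}\sum_{t\in\mathcal B}\lambda^\top w_{kt}(z)\upsilon_{kt}.
$$

Condition on folds $J_0,\dots,J_5$, on the event that $\chi_{kt}$ and $\tilde Q_{kt}$ obey the bounds of Lemma A.2. The $\Gamma_{\mathcal B}$ are then independent and centred, and Assumption 5 applies to each of them.

For each $k$, at most $LTh$ weights are nonzero, and each is $O(1/(Th))$. Least squares reproduces the regressors, so $\sum_t\lambda^\top w_{kt}(z)X_{kt}^\top\lambda=1$. The Cauchy–Schwarz inequality therefore gives $\sum_t\{\lambda^\top w_{kt}(z)\}^2\asymp1/(Th)$. Since $\hat s_{kt}\asymp1$, Assumption 5 yields
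$$
\sigma^2:=\sum_{\mathcal B}\mathsf E\Gamma_{\mathcal B}^2\asymp\frac1{|S|Th},\qquad
\sigma^{-4}\sum_{\mathcal B}\mathsf E\Gamma_{\mathcal B}^4\lesssim\frac q{Th}\to0 .
$$
Lyapunov's theorem gives $\sigma^{-1}\sum\Gamma_{\mathcal B}\to\mathsf N(0,1)$ in distribution. Chebyshev's inequality gives $\sigma^{-2}\sum\Gamma_{\mathcal B}^2\to1$ in probability.

It remains to compare $\hat\sigma^2$ with $\sum\Gamma_{\mathcal B}^2$. By (A.3),
$$
Y_{kt}^*-\tilde Q_{kt}=\upsilon_{kt}+(\chi_{kt}-1)\xi_k+O(r_2+\epsilon^{3/4}).
$$
Write the block sum in (3.5) as $\Gamma_{\mathcal B}+\mu_{\mathcal B}$. Apply (A.1) on $J_5$ to the weighted average of the $\xi_k$, separately for each $t$. Each period in the bin then contributes $O\{(\sqrt{\epsilon/|S|}+r_2+\epsilon^{3/4})/(Th)\}$ to $\mu_{\mathcal B}$. There are at most $q$ such periods in a block and at most $LTh$ in all. Hence
$$
\sigma^{-2}\sum_{\mathcal B}\mu_{\mathcal B}^2\lesssim q\,(\epsilon+Nr_2^2+N\epsilon^{3/2})\lesssim q\,(N^{1/5}\epsilon^{4/5}+N\epsilon^{3/2})\to0 .
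$$
The triangle inequality gives $\hat\sigma/\sigma\to1$ in probability, and the result follows. ∎

**Proof of Theorem 4.4.** Each construction below gives two mixtures of models whose total variation distance tends to zero. Every test between them has maximal error probability at least $1/2-o(1)$. If the two families have different partitions, this bounds the probability of misclassification from below. If their coefficients are at distance at least $2\delta$, it bounds the probability of an estimation error of at least $\delta$.

We use one Gaussian calculation twice. If $\mu_1,\dots,\mu_K$ are orthogonal, the chi-squared divergence of $K^{-1}\sum_j\mathsf N(\mu_j,I)$ from $\mathsf N(0,I)$ equals
$$
K^{-2}\sum_j\{\exp(\|\mu_j\|^2)-1\}\le K^{-1}\exp\big(\max_j\|\mu_j\|^2\big).\tag{A.6}
$$

Let $x_{it}$ be the first coordinate of $X_{it}$. All other slopes will be zero. Fix a smooth function $\varphi$ supported in $(0,1)$ with $\max\varphi=-\min\varphi=1$, and let $c'>0$ be a sufficiently small constant. All the models are independent over time and across clusters of at most $D$ subjects, so Hoeffding's inequality verifies Assumption 3.

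*Construction 1: the term $b_0(n)$ and part (ii).* Assume $b_0(n)\ge1/(T\log T)$ and take the bandwidth $h=b_0(n)^{1/2}$. Let $\phi$ be either zero or one of the $K=1/h$ bumps
$$
\phi_I(z)=c'h^2\varphi\{(z-z_I)/h\}.
$$
Put $c_1=1/(4L)$ and $g(i)=\lceil i/D\rceil$. Let $e_{it}$ and $e'_{gt}$ be independent standard normal variables, with distribution function $\Phi$. Set $Y_{it}=e_{it}$ for $i>n$, and for $i\le n$ set
$$
Y_{it}=x_{it}\{\phi(Z_t)+c_1e'_{g(i)t}-c_1\Phi^{-1}(\tau^\circ)\}+(1+2c_1x_{it})^{1/2}e_{it}.
$$
The standard deviation is $1+c_1x_{it}$. Thus (2.1) and Assumption 1 hold, and the first $n$ subjects have slope $\phi(z)+c_1\{\Phi^{-1}(\tau)-\Phi^{-1}(\tau^\circ)\}$.

There are two coefficient surfaces, each shared by at least $n$ subjects, so (G1) holds. Their gap is
$$
c_1|\Phi^{-1}(\tau)-\Phi^{-1}(\tau^\circ)|+\|\phi\|_\infty .
$$
Suppose that an $x$-chain is more than $x$ from subject $i$ at $\tau$. The gap grows as we move away from $\tau^\circ$, so the chain cannot switch surfaces in that direction. At the corresponding end of the window the gap is $\gtrsim\eta$, which exceeds $A$. The chain therefore does not shadow $i$, and (G2) holds with $B=0$.

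The data depend on $\phi$ only through $e'_{gt}+\phi(Z_t)/c_1$. Different bumps give orthogonal shifts of this Gaussian array, with squared norm at most
$$
\lceil n/D\rceil\,LTh\,(c'h^2/c_1)^2\le32L^3c'^2\log T .
$$
Since $K\ge\epsilon^{-1/5}$, the bound (A.6) tends to zero for small $c'$.

When $\phi=0$ there is one group at $\tau^\circ$. Otherwise there are two, with gap $c'h^2\asymp b_0(n)$. This proves (ii) and supplies the term $b_0(n)$ in (i). If $\tau^\circ$ is replaced by $\underline\tau/2$, all these models have the same partitions on $\mathcal T$, as claimed in Remark 4.3.

*Construction 2: the term $B$ and part (iii).* Take $h=a^{1/2}$ and $\phi(z)=c'y\varphi(z/h)$, where $0<y\le a$. Let
$$
Y_{it}=x_{it}\phi(Z_t)1(i\in G)+e_{it}.
$$
The set $G$ is either $G_0=\{1,\dots,\lfloor N/3\rfloor\}$ or $G_0\cup\{j\}$ for one $j\notin G_0$. The alternatives give $K\ge N/2\ge T^{1/L}/2$ orthogonal shifts, each of squared norm at most $L^3c'^2\log T$. Again (A.6) tends to zero for small $c'$.

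Taking $y=a$ proves (iii). If $B>0$, take $y=B$. All gaps are then at most $B$, so the models lie in $\mathcal P(n,B)$. This supplies the term $B$ in (i).

*Construction 3: the term $1/(T\log T)$.* Put
$$
p_0=\tfrac12\min(\underline\tau,1-\bar\tau),\qquad m=\lceil\log_2(NT)\rceil,\qquad\delta=\Big(\frac{p_0}{3mT}\Big)^{1/2}.
$$
For $0\le s\le p_0/2$, let $p_s$ be the density equal to $1+s/p_0$ on $[0,p_0]$, to $1$ on $(p_0,1-p_0)$, and to $1-s/p_0$ on $[1-p_0,1]$. Its $\tau$-quantile is $\tau-s$ for $\tau\in\mathcal T$.

Note that $m\delta\to0$. Given integers $K_i\in\{0,\dots,m\}$, draw $U_{it}$ independently from $p_{K_i\delta}$ and set
$$
Y_{it}=U_{it}+c'\delta^2x_{it}\cos(\pi U_{it}/\delta).
$$
This transformation has derivative $1+o(1)$ and second derivative at most $\pi^2c'L$ in absolute value. Hence (2.1) and Assumption 1 hold, with $\alpha_i(\tau)=\tau-K_i\delta$ and slope $(-1)^{K_i}c'\delta^2\cos(\pi\tau/\delta)$.

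If all $K_i$ have the same parity, there is a single group, and (G1) and (G2) hold with $B=0$. The slopes for the two parities are at uniform distance $2c'\delta^2\asymp1/(T\log T)$.

Draw the $K_i$ independently from the binomial law with parameters $m$ and $1/2$, conditioned to be even for the first mixture and odd for the second. The transformation from $U_{it}$ to $Y_{it}$ is the same in both. For one subject, the total variation distance is therefore at most
$$
2^{-m}\Big\|\sum_{k=0}^m(-1)^k\binom mkp_{k\delta}^{\otimes T}\Big\|_1\le2^{-m}\delta^m\sup_s\|\partial_s^mp_s^{\otimes T}\|_1 .
$$
The density $p_s$ is affine in $s$. Its score $\partial_sp_s/p_s$ has mean zero and variance $1/(p_0+s)+1/(p_0-s)\le3/p_0$. The ratio $\partial_s^mp_s^{\otimes T}/p_s^{\otimes T}$ is $m!$ times the sum of the $\binom Tm$ products of $m$ distinct scores, and these products are orthogonal. Thus
$$
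\|\partial_s^mp_s^{\otimes T}\|_1\le m!\binom Tm^{1/2}(3/p_0)^{m/2}\le(3mT/p_0)^{m/2}=\delta^{-m}.
$$
For the whole panel the distance is at most $N2^{-m}\le1/T$.

Part (i) follows by using the construction that corresponds to the largest of its three terms. ∎

## Appendix B: Proofs of the proposition and the technical lemmas

**Proof of Proposition 2.1.** Fix $i$ and $\tau\in\bar I_m$. The partitions on the other intervals that meet $\mathcal W_\tau$ cut the group of $i$ on $I_m$ into at most $R^{p-1}$ cells. By continuity, members of one cell agree throughout $\mathcal W_\tau$, and they agree with $i$ at $\tau$. Any member of the largest cell verifies (G1).

For (G2), link two subjects when their distance at $\tau$ is at most $x/c_0$. There are at most $R$ distinct curves at $\tau$, so each connected component has diameter at most $Rx/c_0$ at that level.

By (iii), subjects in different components are more than $x$ apart everywhere between $\tau$ and $\tau_m^*$. An $x$-chain therefore has $k(\tau)$ and $k(\tau_m^*)$ in the same component. If the chain shadows $i$, then (ii) puts $k(\tau_m^*)$ in the group of $i$ on $I_m$. Hence $k(\tau)$ is in the component of $i$, and $\Delta_{i,k(\tau)}(\tau)\le Rx/c_0$. ∎

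**Proof of Lemma A.1.** Fix $i$, $u$ and a bin $I$ of width $h\asymp a^{1/2}$. Let
$$
\theta^*=\big(\alpha_i(u),\ \beta_i(u,z_I),\ h\,\partial_z\beta_i(u,z_I)\big).
$$
Taylor's theorem gives $d_t:=V_{it}^\top\theta^*-Q_{it}(u)=O(h^2)$, and the slope curve of $\theta^*$ is within $O(h^2)$ of $\beta_i(u)$ on $I$.

Let $H(v)$ be the check-loss criterion at $\theta^*+v$ minus its value at $\theta^*$. Take $\|v\|=Ka$, with $K$ fixed. The term of $H(v)$ for period $t$ has expectation
$$
\int_0^{V_{it}^\top v}\{F_{it}(Q_{it}+d_t+y)-u\}\,dy\ \ge\ \frac{(V_{it}^\top v)^2}{2L}-L|d_t||V_{it}^\top v| .
$$
Assumption 2 gives $\mathsf EH(v)\ge Tha^2\{K^2/(2L^2)-CK\}$, where $C$ does not depend on $K$.

Each term of $H(v)$ is $O(Ka)$. Take a $Ka^2$-net of the sphere, which has polynomially many points. By (A.1), on this net and for all $i,u,I$,
$$
|H(v)-\mathsf EH(v)|\lesssim Ka\sqrt{Th\log T}\lesssim KTha^2 .
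$$
The function $H$ has Lipschitz constant $O(Th)$, so the bound extends to the sphere.

For a sufficiently large $K$, the function $H$ is therefore positive on the sphere. It is convex and $H(0)=0$, so every minimiser lies inside. The claims follow. ∎

**Proof of Lemma A.2.** Put $\bar r=r+\epsilon^{1/2}$, so that $|\hat Q_{it}-Q_{it}|\lesssim\bar r$. By Assumption 1, $Q_{it}'$ is Lipschitz and takes values in $[1/L,L]$. The difference quotient thus has error $O(\epsilon^{1/4}+\bar r\epsilon^{-1/4})$, and
$$
|\chi_{it}|\lesssim\bar r\epsilon^{-1/4}\lesssim\epsilon^{3/20}.
$$
In particular $\hat s_{it}\asymp1$, and (A.1) with $|S|=1$ gives $|\xi_i|\lesssim\epsilon^{1/2}$.

For $|y-Q_{it}|\lesssim\bar r$, the Lipschitz density gives $u-F_{it}(y)=-(y-Q_{it})/s_{it}+O(\bar r^2)$. Hence
$$
y+\hat s_{it}\{u-F_{it}(y)\}=Q_{it}+\chi_{it}(y-Q_{it})+O(\bar r^2).\tag{B.1}
$$

Take $y=\hat Q_{it}$ and average over $J'$. Since $\hat Q_{it}-Q_{it}=\hat\alpha_i-\alpha_i+O(r)$, the correction added to $\hat Q_{it}$ in Step 1 equals
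$$
\xi_i-(\hat\alpha_i-\alpha_i)+O(r+\bar r^2\epsilon^{-1/4}).
$$
As $\bar r^2\epsilon^{-1/4}\lesssim r+\epsilon^{3/4}$, this proves the first part of (A.3). It also shows that $|\tilde Q_{it}-Q_{it}|\lesssim\bar r$.

Now take $y=\tilde Q_{it}$ in (B.1). The second part of (A.3) follows, because
$$
\bar r\epsilon^{-1/4}(r+\epsilon^{3/4})+\bar r^2\lesssim\Psi(r).
$$

By Assumption 2, $\|w_{it}(z)\|\lesssim1/(Th)$, and at most $LTh$ weights are nonzero for each $i$ and $z$. The Taylor expansion in the preceding proof gives $\sum_tw_{it}(z)Q_{it}=\beta_i(u,z)+O(h^2)$. Substituting (A.3) into (3.3), we obtain
$$
\hat\gamma-\bar\beta_S=\frac1{|S|}\sum_{i\in S}\sum_tw_{it}(z)\upsilon_{it}+\frac1{|S|}\sum_{i\in S}\Big\{\sum_tw_{it}(z)\chi_{it}\Big\}\xi_i+O(h^2+\Psi(r)).
$$
Both random terms are affine in $z$ on each bin, so it suffices to bound them at the endpoints of the bins.

The coefficients in braces are bounded and are determined by the folds before $J'$. By (A.1) on $J'$, the second term is
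$$
O\big(\sqrt{\epsilon(D\wedge|S|)/|S|}\big)=O(b_0(|S|)^{5/4}).
$$
The quantities $\hat s_{it}$ and $\tilde Q_{it}$ are determined by the folds before $J''$. By (A.1) on the periods of $J''$ in the bin, the first term is $O(b_0(|S|)^{5/4}h^{-1/2})$. ∎

**Proof of Lemma A.3.** Each $\Delta_{ik}$ is $2L$-Lipschitz, and $A\ge4(C_0+1)a$. For a grid level $u$ and large $T$, Lemma A.1 therefore gives
$$
\Delta_{ik}(u)\le a\ \Longrightarrow\ \hat\Delta_{ik}(u)\le A/2\ \Longrightarrow\ \Delta_{ik}(v)\le A\ \text{ whenever }|v-u|\le1/T .\tag{B.2}
$$

Every point of $\mathcal W_u$ is within $1/T$ of a grid level in $\mathcal W_u$. If $k'\in S_k(u)$, the constant chain $k'$ thus shadows $k$. Condition (G2) with $x=B$ gives $\Delta_{kk'}(u)\le\kappa B$, which is the first claim. Combining it with (A.5),
$$
\|\hat\gamma_k(u)-\beta_k(u)\|_\infty\lesssim b(|S_k(u)|)+B+\psi .\tag{B.3}
$$

Fix $i$ and put $y=b(n)+B+\psi$, noting that $y\ge1/T$. We first exhibit a cheap route. At each $u_l$, let $k_l$ be the subject supplied by (G1). Since $B\le a$, (B.2) shows that this sequence is a route for $i$ and that $|S_{k_l}(u_l)|\ge n$. By (B.3), each $\hat\gamma_{k_l}(u_l)$ is within $O(y)$ of $\beta_i(u_l)$. The curve $\beta_i$ moves by at most $L/T$ between grid levels, so the route has cost $O(y)$.

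Now let $(k_l)$ be the route chosen in Step 3. Its cost is also $O(y)$. The first part of the cost and (B.3) give
$$
\|\hat\gamma_{k_l}(u_l)-\beta_{k_l}(u_l)\|_\infty\lesssim y\quad\text{for every }l .\tag{B.4}
$$
The second part of the cost, (B.4) and the Lipschitz condition give $\Delta_{k_{l-1}k_l}(u_l)\le Cy$ for a constant $C\ge1$.

Define $k(v)=k_l$ on $[u_l,u_{l+1})$ and $k(\bar\tau)=k_T$. On every window this is a $Cy$-chain, and by (B.2) it shadows $i$. Since $Cy\ge B$, condition (G2) gives $\Delta_{ik_l}(u_l)\le\kappa Cy$. Together with (B.4), this proves the lemma. ∎
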